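# Logarithmic Rates for the Reshuffled Iterative Method with Inverse Strongly-Monotone Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ averaged mappings of a Hilbert space with a common fixed point, such as the projection steps for variational inequalities with inverse strongly-monotone mappings. Each pass of the method applies every mapping once, in an arbitrary order. We prove that the residual of the $n$-th iterate is $O((\log n)^{-c/m})$, where $c>0$ depends only on the averagedness constant. Under computational errors of size $\delta$, all late iterates of a bounded orbit have residual $O((\log(1/\delta))^{-c/m})$. For every $m\ge2$, a linear problem in an infinite-dimensional space shows that neither exponent can exceed $C/m$, with $C$ absolute. For general almost cyclic controls there is no uniform rate, and every nonsummable sequence of error bounds can keep the residual from tending to zero.

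**Keywords.** Almost cyclic control, computational error, Hilbert space, last iterate, variational inequality.

## 1. Introduction

Takahashi and Toyoda [15] proved weak convergence of a projection method for a variational inequality with an inverse strongly-monotone mapping, coupled with a fixed point problem. Zaslavski [18] studied finite families of such problems under almost cyclic control. He showed that all but $O(\epsilon^{-2})$ exact iterates are $\epsilon$-approximate common solutions. He also showed that one such solution appears within $O(\epsilon^{-2})$ steps when the errors are at most a small multiple of $\epsilon^2$. The aim stated in [18, Section 2] is to identify a set which attracts all inexact orbits. These theorems leave that question open, since an orbit may reach an approximate solution and later leave it.

For a fixed cyclic order, the residual of the last iterate decays like a power of $n$; see Reich and Zalas [12, Theorem 3.2] for projections. For orders which change arbitrarily, the closest estimates known to us are those of Liu and Zhou [11]; see also Cai and Diakonikolas [4]. They concern convex minimization, with step sizes that shrink as the number of mappings grows. Gradients sampled or shuffled at random are treated in [1, 5, 10]. All these optimization results use function values, which a general inverse strongly-monotone mapping does not have.

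Here we answer the attraction question for bounded orbits of averaged mappings. Suppose that every pass is a permutation of a fixed list of $m\ge2$ mappings, and fix the averagedness constant. Then attraction holds, but it is logarithmic. Over all Hilbert spaces, the worst-case residual is $(\log n)^{-\Theta(1/m)}$ after $n$ exact steps (Theorems 4.1 and 5.1). Under errors of size $\delta$, its worst-case upper limit is $(\log(1/\delta))^{-\Theta(1/m)}$ (Theorems 6.1 and 6.2). The lower bounds use firmly nonexpansive linear mappings, all but one of which are orthogonal projections.

Thus $O(\epsilon^{-2})$ steps suffice to *reach* an $\epsilon$-approximate solution, while $\exp(\epsilon^{-\Theta(m)})$ steps may pass before the iterates *remain* approximate solutions. The admissible error changes in the same way, from order $\epsilon^2$ to $\exp(-\epsilon^{-\Theta(m)})$. If the frequencies with which the mappings are used may also vary, as they may in [18], then attraction fails altogether (Theorem 7.1).

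For the upper bound we follow the orbit by an average of resolvents (see [2] for such averages). We then apply Widman's hole-filling device [17] on doubly exponential time scales. Building comparison points from earlier iterates is familiar from [14], and the passage from exact to inexact orbits follows the pattern of [13].

For the lower bound we move a vector along an orthonormal sequence, as in the divergent products of projections of [9]. Our mechanism for each move is different. It adapts pulse compression from radar [8], and emission followed by time-reversed absorption from quantum optics [6, 7]. Numerical constants have not been optimized.

## 2. Preliminaries

Let $H$ be a real Hilbert space, let $U\subset H$ be nonempty, closed and convex, and let $\kappa\in(0,1]$. We consider mappings $T_1,\dots,T_m:U\to U$, not necessarily distinct, each of which satisfies
$$\|Tx-Ty\|^2+\kappa\|(x-Tx)-(y-Ty)\|^2\le\|x-y\|^2,\qquad x,y\in U. \tag{2.1}$$
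Such mappings are called averaged, and firmly nonexpansive if $\kappa=1$.

The main example is $T=P_K(I-\lambda F)$, where $P_K$ is the projection onto a nonempty closed convex set $K\subset U$, $0<\lambda<2\alpha$, and $F$ is $\alpha$-inverse strongly monotone:
$$\langle Fx-Fy,x-y\rangle\ge\alpha\|Fx-Fy\|^2,\qquad x,y\in U.$$
The fixed points of $T$ are the points $x\in K$ with $\langle Fx,z-x\rangle\ge0$ for all $z\in K$. To check (2.1), put $d=(x-Tx)-(y-Ty)$ and $f=Fx-Fy$. The projection inequality gives $\langle d-\lambda f,Tx-Ty\rangle\ge0$. Hence
$$\|x-y\|^2-\|Tx-Ty\|^2\ge\|d\|^2+2\lambda(\alpha\|f\|^2-\langle f,d\rangle)\ge\Big(1-\frac{\lambda}{2\alpha}\Big)\|d\|^2.$$

Inequality (2.1) says that $(1+\kappa)T-\kappa I$ is nonexpansive. By the Kirszbraun–Valentine theorem [16], a nonexpansive mapping on a subset of $H$ has a nonexpansive extension to $H$. We therefore assume from now on that $U=H$.

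Let $S$ be the set of common fixed points. The *residual* is the 2-Lipschitz function
$$\rho(x)=\max_{1\le i\le m}\|x-T_ix\|.$$
On bounded sets, a small residual gives an approximate solution in the sense of [18], by [18, Lemma 3.5].

A *control* is a map $\sigma:\{0,1,\dots\}\to\{1,\dots,m\}$. It is *almost cyclic with window $l$* if any $l$ consecutive values include all indices. It is *reshuffled* if it is a bijection on each *pass* $\{km,\dots,km+m-1\}$. A reshuffled control is almost cyclic with window $2m-1$. A *$\delta$-orbit* is a sequence satisfying
$$\|x_{t+1}-T_{\sigma(t)}x_t\|\le\delta,\qquad t=0,1,\dots,$$
and an *exact orbit* is a $0$-orbit.

For fixed point problems, [18] requires (2.1) only when $y$ is a fixed point. This weaker condition gives no uniform rate even for $m=1$. Indeed, take a small $h>0$, and let $Tx=x-h$ on $(1/2,1]$ and $Tx=0$ on $[0,1/2]$. The orbit of $1$ has residual close to $1/2$ after about $1/(2h)$ steps.

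## 3. Auxiliary Results

Put
$$A_i=I-T_i,\qquad J_i=(I+mA_i)^{-1},\qquad G_i=I-J_i=mA_iJ_i,\qquad Q=\frac1m\sum_{i=1}^mJ_i.$$
Each $A_i$ is maximally monotone. Hence $J_i$, $G_i$ and $Q$ are everywhere defined and firmly nonexpansive [3]. The first lemma shows that one step of $Q$ follows one pass, whatever its order.

**Lemma 3.1.** *Let $x_0,\dots,x_m$ be one exact pass. Put $d_t=x_t-x_{t+1}$ and $\Delta=\sum_{t<m}\|d_t\|^2$. Then for every $z\in H$,*
$$\|x_m-Qz\|^2\le\|x_0-z\|^2+4m\Delta.$$

*Proof.* Put $w_t=x_t+md_t$, so that $G_{\sigma(t)}w_t=md_t$. The vectors $g_t=G_{\sigma(t)}w_t-G_{\sigma(t)}z$ satisfy
$$\langle g_t,w_t-z\rangle\ge\|g_t\|^2,\qquad x_m-Qz=\frac1m\sum_{t<m}(x_0-z-g_t).$$
By the first relation,
$$\begin{aligned}\|x_0-z-g_t\|^2&\le\|x_0-z\|^2-\|g_t\|^2+2\langle g_t,w_t-x_0\rangle\\&\le\|x_0-z\|^2+\|w_t-x_0\|^2.\end{aligned}$$
Also $\|w_t-x_0\|^2\le2m\Delta+2m^2\|d_t\|^2$. Average over $t$ and use the convexity of $\|\cdot\|^2$. □

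**Lemma 3.2.** *Let $u_*\in S$, $\|z_0-u_*\|\le M$, $k\ge1$ and $z=Q^kz_0$. Then $\|z-u_*\|\le M$ and*
$$\sum_{i=1}^m\|A_iz\|\le3mMk^{-1/4}.$$

*Proof.* The mapping $Q$ is firmly nonexpansive and fixes $u_*$. Hence $\|z-u_*\|\le M$, the numbers $\|Q^jz_0-Q^{j+1}z_0\|^2$ are nonincreasing, and their sum is at most $M^2$. Consequently
$$\frac1m\sum_i\|G_iz\|^2\le\langle z-Qz,z-u_*\rangle\le M^2k^{-1/2}.$$
Finally, $\|A_iz\|\le\|A_iJ_iz\|+2\|z-J_iz\|\le3\|G_iz\|$. □

The next two lemmas are used only for the lower bounds.

**Lemma 3.3.** *Let $D_k,D_k'$ be bounded linear operators with $\|(I-D_k')^{-1}\|\le1$. Suppose that the operators $S_k=I+(I-D_k')^{-1}D_k$ have norms at most $b$, where $b\ge1$. Then*
$$\Big\|S_n\cdots S_1x-x-\sum_kD_kx\Big\|\le b^n\Big(\sum_k\|D_k'D_kx\|+\sum_{k<l}\|D_lD_kx\|\Big).$$

*Proof.* We have $S_n\cdots S_1-I=\sum_kS_n\cdots S_{k+1}(S_k-I)$ and $S_k-I=D_k+(I-D_k')^{-1}D_k'D_k$. Apply the first identity once more to $(S_n\cdots S_{k+1}-I)D_kx$, and use $\|(S_l-I)y\|\le\|D_ly\|$. □

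We now introduce a linear system with three parts. A slow coordinate $s$ emits a long signal of increasing frequency into a function space. The signal is compressed to a short pulse there, and a fast coordinate $r$ absorbs it. Complex inner products are linear in the first argument.

Fix $\mu,g>0$ and $\eta\in\{1,-1\}$, with $g\le\mu$ if $\eta=-1$. Put
$$\beta=2\mu+\frac{\eta g^2}{2+\mu}>0,\qquad\theta=\frac{2g^2}{\beta(2+\mu)^2}. \tag{3.1}$$
Fix an even smooth function $\chi:\mathbb R\to[0,1]$ which is supported in $(-1,1)$ and equals $1$ near $0$. Given $L\ge16$ and $t_*\in[L^5,2L^5]$, put $\Omega=L^4$ and $\mathcal K=L^2([-\Omega,\Omega];\mathbb C)$. Let $\Xi$ be multiplication by the variable $\xi$ on $\mathcal K$, and define
$$c(\xi)=\frac{\chi(\xi/\Omega)}{\sqrt{2\pi}},\qquad\tilde c=e^{\mathrm i\psi}c,\qquad\psi(\xi)=2t_*\xi-\frac{L+1}{2L}\xi^2. \tag{3.2}$$
On $\mathbb C\oplus\mathcal K\oplus\mathbb C$ consider the system
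$$\begin{aligned}
\dot s&=-2\mu L^{-1}s-gL^{-1/2}\bar v\langle y,c\rangle,\\
\dot y&=\mathrm i\Xi y-\mu\langle y,c\rangle c-\mu\langle y,\tilde c\rangle\tilde c+\eta g\,(L^{-1/2}vs\,c+wr\,\tilde c),\\
\dot r&=-2\mu r-g\bar w\langle y,\tilde c\rangle,
\end{aligned} \tag{3.3}$$
where
$$(v,w)=\begin{cases}(e^{\mathrm it^2/2},\,0),&0\le t<t_*,\\(0,\,-\eta e^{-\mathrm iL(2t_*-t)^2/2}),&t_*\le t\le2t_*.\end{cases}$$

**Lemma 3.4.** *The evolution operators of (3.3) have norm at most $1$. The solution starting at $(1,0,0)$ satisfies $|r(2t_*)|\to\theta$ as $L\to\infty$, uniformly in $t_*$.*

*Proof.* Differentiate the squared norm of a solution. If $\eta=1$, the terms containing $g$ cancel. If $\eta=-1$, they are dominated by the terms containing $\mu$, because $g\le\mu$. This proves the first assertion.

For $\ell\in\{1,L\}$ put
$$\phi(t)=\frac{2\eta g}{2+\mu}e^{-\beta t}1_{\{t\ge0\}},\qquad f_\ell(t)=\ell^{-1/2}\phi(t/\ell)\,e^{\mathrm iLt^2/(2\ell)}.$$
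Then $\int\phi^2=\theta$ and $\|f_\ell\|_{L^1}=O(L^{1/2})$. The total variation of $f_\ell$ on $\mathbb R$ is $O(L^{3/2})$.

*The interval $[0,t_*]$.* Consider the trial functions
$$s(t)=e^{-\beta t/L},\qquad y(t)=\int_0^tf_L(\tau)e^{\mathrm i(t-\tau)\Xi}c\,d\tau,\qquad r(t)=0. \tag{3.4}$$
By (3.1), they satisfy (3.3) once $\langle y,c\rangle$ is replaced by $f_L/2$ and $\langle y,\tilde c\rangle$ by $0$. We estimate the effect of these replacements.

We have $\langle e^{\mathrm it\Xi}c,c\rangle=\Omega k(\Omega t)$, where $k$ is a fixed real even Schwartz function with integral $1$. Therefore
$$\langle y(t),c\rangle-\tfrac12f_L(t)=\int_0^\infty\Omega k(\Omega\tau)\big(f_L(t-\tau)-f_L(t)\big)\,d\tau.$$
The $L^1$ norm of this function is $O(L^{3/2}/\Omega)$.

Next,
$$\langle e^{\mathrm it\Xi}c,\tilde c\rangle=\frac1{2\pi}\int\chi(\xi/\Omega)^2e^{\mathrm i(t\xi-\psi(\xi))}\,d\xi.$$
For $0\le t\le t_*$ and $|\xi|\le\Omega$, the quadratic phase has first derivative of modulus at least $t_*/2$ and second derivative of modulus at most $2$. Two integrations by parts bound the integral by $O(\Omega^{-1}t_*^{-2})$. Hence the $L^1(0,t_*)$ norm of $\langle y,\tilde c\rangle$ is $O(L^{1/2}\Omega^{-1}t_*^{-1})$.

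Since $\|c\|=\|\tilde c\|=O(L^2)$, the defect of (3.4) in (3.3) has $L^1$ norm $O(L^{-1/2})$. By the first assertion, the true solution at time $t_*$ is
$$\big(0,\ e^{\mathrm it_*\xi}\chi(\xi/\Omega)\hat f_L(\xi),\ 0\big)+o(1), \tag{3.5}$$
where $\hat f(\xi)=(2\pi)^{-1/2}\int e^{-\mathrm it\xi}f(t)\,dt$. Here we also used that $s(t_*)$ and the $L^2$ norm of $f_L$ on $[t_*,\infty)$ tend to $0$.

*The interval $[t_*,2t_*]$.* In the reversed time $\tau=2t_*-t$, the adjoint system has the form just treated. The roles of $(s,c)$ and $(r,\tilde c)$ are exchanged, $\Xi$ becomes $-\Xi$, the time scale $L$ becomes $1$, and the control is $e^{-\mathrm iL\tau^2/2}$. The same estimates apply with $\overline{f_1}$ in place of $f_L$. So the adjoint of the evolution operator from $t_*$ to $2t_*$ maps $(0,0,1)$ to
$$\big(0,\ e^{-\mathrm it_*\xi+\mathrm i\psi(\xi)}\chi(\xi/\Omega)\overline{\hat f_1(\xi)},\ 0\big)+o(1). \tag{3.6}$$

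*The overlap.* Completing the square and using the Fresnel integral, we get
$$\hat f_\ell(\xi)=e^{\mathrm i\pi/4}L^{-1/2}e^{-\mathrm i\ell\xi^2/(2L)}\phi_\ell(\xi/L),\qquad\text{where }\ \hat\phi_\ell(\omega)=e^{-\mathrm i\omega^2/(2L\ell)}\hat\phi(\omega).$$
By Plancherel's theorem, $\phi_1$ and $\phi_L$ tend to $\phi$ in $L^2$ as $L\to\infty$. The number $r(2t_*)$ is the inner product of (3.5) and (3.6), and the choice of $\psi$ cancels the phases in it. Thus
$$r(2t_*)=\mathrm i\int\chi(\zeta/L^3)^2\phi_L(\zeta)\phi_1(\zeta)\,d\zeta+o(1)\longrightarrow\mathrm i\theta.$$
Lemma 3.4 is proved. □

## 4. Exact Iterates

Our first theorem bounds the residual of every iterate from the end of the second pass onward. The bound does not depend on the space or on the permutations.

**Theorem 4.1.** *Let $T_1,\dots,T_m$ satisfy (2.1) and let $u_*\in S$. Let $\{x_t\}$ be an exact orbit with a reshuffled control and $\|x_0-u_*\|\le M$. Then for every integer $n\ge2m$,*
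$$\rho(x_n)\le9\sqrt{m/\kappa}\;M\,\big(\log_2(n/m)\big)^{-\kappa/(30m)}.$$

*Proof.* Put $P=\lceil n/m\rceil$ and $d_t=x_t-x_{t+1}$. For $1\le N\le P$ define
$$D(N)=\sum_{t=(P-N)m}^{Pm-1}\|d_t\|^2.$$
By (2.1), all iterates lie within distance $M$ of $u_*$, and $\kappa D(P)\le M^2$.

Assume that $N\ge2$ and $N^9\le P$. Put $z=Q^{N^9-N}x_{(P-N^9)m}$. Repeated use of Lemma 3.1 gives
$$\|x_{(P-N)m}-z\|^2\le4m\big(D(N^9)-D(N)\big). \tag{4.1}$$
Since $N^9-N\ge N^8$, Lemma 3.2 gives
$$\sum_i\|A_iz\|\le3mMN^{-2}. \tag{4.2}$$

Let $i=\sigma(t)$. The points $x_t,x_{t+1},z,T_iz$ lie within distance $M$ of $u_*$. Hence
$$\|x_{t+1}-z\|^2\le\|x_{t+1}-T_iz\|^2+4M\|A_iz\|,\qquad\|d_t\|^2\le\|d_t-A_iz\|^2+4M\|A_iz\|.$$
Together with (2.1), this yields
$$\kappa\|d_t\|^2\le\|x_t-z\|^2-\|x_{t+1}-z\|^2+8M\|A_iz\|.$$
Sum over $(P-N)m\le t<Pm$ and use (4.1) and (4.2):
$$\kappa D(N)\le4m\big(D(N^9)-D(N)\big)+24mM^2/N.$$
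With $q=4m/(4m+\kappa)\ge4/5$, it follows that
$$D(N)\le qD(N^9)+6M^2/N. \tag{4.3}$$

Put $k=\lfloor\log_{18}\log_2P\rfloor$. If $k\ge1$, then $N=2^k$ satisfies $N^{9^k}\le2^{18^k}\le P$. So (4.3) can be applied $k$ times, and
$$D(1)\le D(2^k)\le q^kM^2/\kappa+12M^22^{-k}\le13q^kM^2/\kappa.$$
The final bound also holds if $k=0$. Since $\ln(1/q)\ge\kappa/(5m)$ and $\ln18<3$, we have
$$q^k\le\tfrac54(\log_2P)^{-\kappa/(15m)}.$$

For each $i$ there is $t\in[(P-1)m,Pm)$ with $\sigma(t)=i$. As $(P-1)m<n\le Pm$,
$$\|x_n-T_ix_n\|\le\|x_n-x_{t+1}\|+\|x_t-x_n\|\le2\sqrt{mD(1)}.$$
The last three displays prove the theorem. □

If all passes use the same order, much more is true. The product over a pass is averaged, so $\|x_{(P-1)m}-x_{Pm}\|=O(P^{-1/2})$. Since $\kappa D(1)\le2M\|x_{(P-1)m}-x_{Pm}\|$, we get $\rho(x_n)=O(n^{-1/4})$.

## 5. Sharpness of Theorem 4.1

The next theorem shows that changes of order rule out every power rate, even for two mappings. It also shows that the exponent in Theorem 4.1 has the correct dependence on $m$.

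**Theorem 5.1.** *Let $m\ge2$. There exist a separable Hilbert space $H$, closed linear subspaces $K_1,\dots,K_m$, a bounded linear $1$-inverse strongly-monotone mapping $F$ and a number $c_m>0$ with the following properties. The mappings*
$$T_1=P_{K_1}(I-F),\qquad T_i=P_{K_i}\quad(2\le i\le m)$$
*are firmly nonexpansive, and $S=\{0\}$. For every positive multiple $n$ of $m$, some exact orbit with a reshuffled control satisfies $\|x_0\|\le1$ and*
$$\rho(x_n)\ge c_m(\log_2n)^{-5000/m}.$$

*Proof.* We work in a complex Hilbert space, regarded as a real one. Constants in $O(\cdot)$ depend only on $m$. We construct the family for $m=2$ and for $m=4p$. For any other $m$, take the largest such value below $m$ and add identity mappings.

**Step 1. The space.** For $j\ge0$ put
$$L_j=16^{(69/68)^j},\qquad h_j=L_j^{-68},\qquad\nu_j=h_j^{3/4}.$$
Then $h_{j+1}=h_j/L_j$ and $\nu_{j+1}\le\nu_j/8$. Choose an integer multiple $t_j$ of $h_j$ in $[L_j^5,2L_j^5]$. Let $\mathcal K_j,\Xi_j,c_j,\tilde c_j$ be the objects of Section 3 for $L=L_j$ and $t_*=t_j$. With unit vectors $e_j$, put
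$$X_i=\bigoplus_{j\ge i}(\mathbb Ce_j\oplus\mathcal K_j),\qquad X=X_0,\qquad H=X\oplus\ell_2(\mathbb C^2).$$

Define bounded skew-adjoint operators on $X$ by
$$Y_0e_j=3\mathrm i\nu_je_j,\quad Y_0|_{\mathcal K_j}=\mathrm i\nu_jI,\qquad Y_1e_j=0,\quad Y_1|_{\mathcal K_j}=\mathrm ih_j\Xi_j.$$
Put $Y=Y_0+Y_1$, extended by zero to $H$. Define bounded operators $A,\Gamma:X\to\ell_2(\mathbb C^2)$ by
$$(Ax)_j=\sqrt{h_j}\,\big(L_j^{-1/2}\langle x,e_{j+1}\rangle,\ \langle x,e_j\rangle\big),\qquad(\Gamma x)_j=\sqrt{h_j}\,\big(\langle x,c_j\rangle,\ \langle x,\tilde c_j\rangle\big).$$
For $j\ge1$ and $y\in\mathcal K_j$ we have
$$\begin{aligned}
A^*Ae_j&=2h_je_j,\\
\Gamma^*\Gamma y&=h_j\big(\langle y,c_j\rangle c_j+\langle y,\tilde c_j\rangle\tilde c_j\big),\\
A^*\Gamma y&=h_j\big(L_j^{-1/2}\langle y,c_j\rangle e_{j+1}+\langle y,\tilde c_j\rangle e_j\big),\\
\Gamma^*Ae_j&=h_{j-1}L_{j-1}^{-1/2}c_{j-1}+h_j\tilde c_j.
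\end{aligned} \tag{5.1}$$
For $i\ge1$, these four operators and $Y_1$ map $X_i$ into $X_{i-1}$ with norm $O(h_{i-1}L_{i-1}^4)$.

**Step 2. The mappings.** For $q=(q',q'')\in\mathbb R^2$ put $\Theta_q=q'A+q''\Gamma$. Choose points $q_1=0,q_2,\dots,q_m$ as follows.

- If $m=2$, let $q_2=(1,1)$.
- If $m=4p$, let the points run counterclockwise around the boundary of $[0,1]^2$ in steps of length $1/p$.

Let $K_i$ be the graph of $\Theta_{q_i}$, so that $K_1=X$. Put $F=I-(I-Y/2)^{-1}$. Since $Y$ is skew-adjoint, $F$ and $T_1$ are firmly nonexpansive. Since $Y$ is injective on $X$, we have $S=\{0\}$.

A *round* consists of two passes. We use two rounds, whose indices are listed below in the order of application.

- If $m=2$, they are $(2,1,2,1)$ and $(1,2,2,1)$.
- If $m=4p$, they are $(2,3,\dots,m,1)$ taken twice and $(m,\dots,3,2,1)$ taken twice.

Both end with $T_1$, so they define complex-linear operators $W_+,W_-:X\to X$ of norm at most $1$. For $u\in[-1,1]$ put
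$$W(u)=\tfrac{1+u}2W_++\tfrac{1-u}2W_-.$$
Any product of operators $W(u)$ is a convex combination of products of rounds of the same length.

A round visits points $q^{(0)}=0,q^{(1)},\dots,q^{(2m)}=0$. For the two rounds, the matrix $\sum_kq^{(k)}(q^{(k)}-q^{(k-1)})^{\mathsf T}$ equals $\Lambda^0\pm\Lambda^1$, where
$$\Lambda^0=\frac32\begin{pmatrix}1&1\\1&1\end{pmatrix},\quad\Lambda^1=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}\qquad(m=2),$$
$$\Lambda^0=\frac2p\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\Lambda^1=2\begin{pmatrix}0&1\\-1&0\end{pmatrix}\qquad(m=4p).$$
In both cases
$$\Lambda^0_{11}=\Lambda^0_{22}=\mu,\qquad\Lambda^1_{12}=2g,\qquad\Lambda^1_{21}=-2\eta g, \tag{5.2}$$
with $(\mu,g,\eta)=(3/2,1/4,-1)$ and $(2/p,1,1)$, respectively.

In the first case (3.1) gives $\theta>1/293$. In the second it gives
$$\theta=(1+\mu/2)^{-1}(1+4\mu+2\mu^2)^{-1}\ge e^{-9/p}.$$
Since $\lfloor m/4\rfloor\ge m/7$ for $m\ge4$, we obtain for every $m\ge2$
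$$\theta>\vartheta:=e^{-64/m}. \tag{5.3}$$

**Step 3. One transfer.**

**Lemma 5.2.** *For all sufficiently large $j$ there is an operator $V_j$ such that*
$$\|V_je_{j+1}-\vartheta e_j\|=O(1/L_j).$$
*It is a linear combination of products of $2t_j/h_j$ rounds, with complex coefficients whose moduli sum to at most $1$.*

*Proof.* Let $j\ge3$, and write $L=L_j$ and $h=h_j$.

We first expand a round by following the $X$-components of its points. Suppose that the current point is $(x,\Theta_{\tilde q}x)$. The projection onto the graph of $\Theta_q$ replaces $x$ by
$$x-(I+\Theta_q^*\Theta_q)^{-1}\Theta_q^*(\Theta_q-\Theta_{\tilde q})x.$$
The mapping $T_1$ replaces $x$ by $x+(I-Y/2)^{-1}Yx/2$. Both steps have the form required in Lemma 3.3.

On $X_{j-2}$, the operators $Y_0,Y_1$ and those in (5.1) have norms $O(h^{3/4}L^2)$. Apply Lemma 3.3 and expand $e^{Y_0}$. For $x\in X_{j-1}$ we obtain
$$W(u)x=e^{Y_0}\big(x+\mathcal G(u)x\big)+O(h^{3/2}L^4\|x\|), \tag{5.4}$$
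where, with $\Lambda=\Lambda^0+u\Lambda^1$,
$$\mathcal G(u)=Y_1-\Lambda_{11}A^*A-\Lambda_{12}A^*\Gamma-\Lambda_{21}\Gamma^*A-\Lambda_{22}\Gamma^*\Gamma.$$
The norm of $\mathcal G(u)$ on $X_{j-1}$ is $O(hL^6)$.

Let $z(t)=s(t)e_{j+1}+y(t)+r(t)e_j$ be the solution from Lemma 3.4. On each half of $[0,2t_j]$, equations (3.3) give
$$\|z\|\le1,\qquad\|\dot z\|=O(L^4),\qquad|\dot v|+|\dot w|=O(L^6),\qquad\|\ddot z\|=O(L^8).$$
For integers $k$ define
$$u_k=\begin{cases}\operatorname{Re}\big(v(kh)e^{\mathrm i(\nu_j-3\nu_{j+1})k}\big),&0\le kh<t_j,\\\operatorname{Re}\big(w(kh)e^{-2\mathrm i\nu_jk}\big),&t_j\le kh<2t_j,\end{cases}$$
and put $\mathcal G_k=e^{-kY_0}\mathcal G(u_k)e^{kY_0}$. We treat the two halves separately.

The operator $Y_0$ commutes with $Y_1$, $A^*A$ and $\Gamma^*\Gamma$. By (5.1), the other terms of $\mathcal G_kz(kh)$ connect neighbors in the chain
$$\mathcal K_{j-1},\quad\mathbb Ce_j,\quad\mathcal K_j,\quad\mathbb Ce_{j+1},\quad\mathcal K_{j+1}.$$
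Conjugation by $e^{kY_0}$ multiplies them by $e^{\pm\mathrm i\omega k}$, where $\omega$ is, respectively,
$$\nu_{j-1}-3\nu_j,\qquad2\nu_j,\qquad\nu_j-3\nu_{j+1},\qquad2\nu_{j+1}.$$
Each of these numbers is at least twice the next. The frequency of $u_k$ therefore cancels only the third on the first half, and only the second on the second half.

By (5.1) and (5.2), the terms of frequency zero are exactly $h$ times the right-hand side of (3.3). Hence
$$\mathcal G_kz(kh)=h\dot z(kh)+h\sum_\omega e^{\mathrm i\omega k}b_\omega(kh). \tag{5.5}$$
The sum has a bounded number of terms, and its frequencies satisfy $h^{3/4}/L\le|\omega|\le1$. Each $b_\omega(t)$ is a fixed linear image of $z(t)$ in $X_{j-1}$, multiplied by one of $1,v,\bar v,w,\bar w$. Thus
$$\|b_\omega\|=O(L^4),\qquad\|\dot b_\omega\|=O(L^{10}).$$

To remove the oscillating terms, put
$$p_k=h\sum_\omega\frac{e^{\mathrm i\omega k}}{e^{\mathrm i\omega}-1}b_\omega(kh),\qquad\zeta_k=z(kh)+p_k.$$
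Then $\|p_k\|=O(h^{1/4}L^5)$ and $\|\mathcal G_kp_k\|=O(h^{5/4}L^{11})$. Moreover,
$$p_{k+1}-p_k=h\sum_\omega e^{\mathrm i\omega k}b_\omega(kh)+O(h^{5/4}L^{11}).$$
Together with (5.4), (5.5) and Taylor's formula for $z$, this gives
$$\big\|W(u_k)e^{kY_0}\zeta_k-e^{(k+1)Y_0}\zeta_{k+1}\big\|=O(h^{5/4}L^{11}).$$

Since $\|W(u_k)\|\le1$, these errors add. There are $N=2t_j/h=O(L^5/h)$ rounds, and the correctors at the endpoints of the two halves contribute $O(h^{1/4}L^5)$. As $h^{1/4}=L^{-17}$, the product $V^+=W(u_{N-1})\cdots W(u_0)$ satisfies
$$V^+e_{j+1}=e^{NY_0}z(2t_j)+O(1/L).$$

Replacing $w$ by $-w$ changes the solution $(s,y,r)$ to $(s,y,-r)$. Let $V^-$ be the corresponding product. Then
$$\tfrac12(V^+-V^-)e_{j+1}=e^{3\mathrm i\nu_jN}r(2t_j)e_j+O(1/L).$$
By Lemma 3.4 and (5.3), $|r(2t_j)|\ge\vartheta$ for large $j$. Multiplying $\frac12(V^+-V^-)$ by a suitable scalar of modulus at most $1$ gives $V_j$. □

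**Step 4. Iteration of the transfers.** The numbers $L_j$ grow doubly exponentially. So we can fix $j_0$, depending only on $m$, such that for every $J>j_0$
$$\big\|V_{j_0}\cdots V_{J-1}e_J-\vartheta^{J-j_0}e_{j_0}\big\|\le\sum_{j=j_0}^{J-1}\vartheta^{J-j-1}O(1/L_j)\le\tfrac12\vartheta^{J-j_0}.$$
Expand $V_{j_0}\cdots V_{J-1}$ into products of rounds. The moduli of the coefficients sum to at most $1$. Hence one of these products maps $e_J$ to a point $x$ with $|\langle x,e_{j_0}\rangle|\ge\vartheta^J/2$. This product has at least $L_{J-1}^{73}\ge L_J$ steps.

The vector $e_{j_0}$ is an eigenvector of the normal operator $T_1$, with eigenvalue different from $1$. Therefore $\rho(x)\ge c'\vartheta^J$, where $c'>0$ depends only on $m$.

For a real number $n\ge2$ take
$$J=\max\{j_0+1,\ \lceil69\ln\log_2n\rceil\}. \tag{5.6}$$
Then $L_J\ge n$ and $\vartheta^J\ge\vartheta^{j_0+1}(\log_2n)^{-4416/m}$. We have found an exact orbit which starts at $e_J$, consists of whole passes, has at least $n$ steps, and ends at a point $x$ with
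$$\rho(x)\ge c_m(\log_2n)^{-5000/m}. \tag{5.7}$$
It stays in the unit ball. If $n$ is a multiple of $m$, keep only its last $n$ steps. Theorem 5.1 is proved. □

## 6. Inexact Iterates with Nonsummable Computational Errors

We now exhibit a set of approximate solutions which every bounded reshuffled $\delta$-orbit enters and never leaves. The set $S$ may be empty: an approximate common solution is enough.

**Theorem 6.1.** *Let $T_1,\dots,T_m$ satisfy (2.1), let $0<\delta\le M/4$, and let $u_*\in H$ satisfy $\rho(u_*)\le\delta$. Let $\{x_t\}$ be a $\delta$-orbit with a reshuffled control such that $\|x_t-u_*\|\le M$ for all $t$. Then for every integer $n\ge n_0:=m\lceil\sqrt{M/\delta}\,\rceil$,*
$$\rho(x_n)\le19m\kappa^{-1/2}M\big(\log_2(M/\delta)\big)^{-\kappa/(30m)}.$$

*Proof.* The mappings $\tilde T_i=T_i+(u_*-T_iu_*)$ satisfy (2.1) and fix $u_*$. The sequence $\{x_t\}$ is a $2\delta$-orbit for them, and their residual $\tilde\rho$ satisfies $\rho\le\tilde\rho+\delta$.

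Choose a multiple $s\ge0$ of $m$ with $n_0\le n-s<n_0+m$. Let $\{y_t\}_{t\ge s}$ be the exact orbit of the $\tilde T_i$ with the same control and $y_s=x_s$. Nonexpansiveness gives
$$\|x_n-y_n\|\le2\delta(n-s)\le4m\sqrt{M\delta}.$$
Put $\gamma=\kappa/(30m)$. By Theorem 4.1,
$$\rho(x_n)\le\delta+8m\sqrt{M\delta}+9\sqrt{m/\kappa}\,M\big(\tfrac12\log_2(M/\delta)\big)^{-\gamma}.$$
It remains to use $\sqrt{\delta/M}\le(\log_2(M/\delta))^{-\gamma}$ and $9\cdot2^\gamma\le10$. □

Suppose that $S\ne\emptyset$, the orbit is bounded and reshuffled, and its errors tend to zero. Applying Theorem 6.1 to its tails gives $\rho(x_t)\to0$, without any summability.

Boundedness is automatic for orbits in a bounded set $U$, and the dependence on $M$ cannot be removed. For example, let $T$ be $\cos\tau$ times the rotation of the plane by a small angle $\tau$. It has a $\delta$-orbit on the circle of radius $\delta/(1-\cos\tau)$, where the residual is $\delta\cot(\tau/2)$.

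The logarithm in Theorem 6.1 is also necessary.

**Theorem 6.2.** *Let $m\ge2$, and let $T_1,\dots,T_m$ and $c_m$ be as constructed for Theorem 5.1. For every $\delta\in(0,1/2]$ there is a $\delta$-orbit in the unit ball, with a reshuffled control and $x_0=0$, such that*
$$\rho(x_t)\ge c_m\big(\log_2(1/\delta)\big)^{-5000/m}\quad\text{for infinitely many }t.$$

*Proof.* Define $J$ by (5.6) with $n=1/\delta$. Then
$$\rho(e_J)\le\max\{3\nu_J/2,\ \sqrt{2h_J}\}\le\frac1{2L_J}\le\frac\delta2.$$
Let $N\ge2/\delta$ be a multiple of $m$. The points $x_t=(t/N)e_J$, $0\le t\le N$, form a $\delta$-orbit for any control. Continue from $e_J$ with the exact orbit leading to (5.7).

After that, move each point $T_{\sigma(t)}x_t$ toward $0$ by the distance $\min\{\delta,\|T_{\sigma(t)}x_t\|\}$. The orbit reaches $0$ in finitely many steps. Complete the current pass and repeat the construction. □

## 7. General Almost Cyclic Controls

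A reshuffled control uses the mappings with fixed frequencies. Our last theorem shows that Theorems 4.1 and 6.1 have no counterpart for the whole class of controls in [18]. It also shows that summability of the errors cannot be weakened in [18, Theorem 5.1].

**Theorem 7.1.** *There exist linear firmly nonexpansive mappings $T_1,T_2$ of $\ell_2$ with the following properties, in which all controls are almost cyclic with window $3$.*

1. *For every $n$ there are an exact orbit in the unit ball and an integer $t\ge n$ such that $\rho(x_t)\ge1/2000$.*
2. *Let $\delta_t\ge0$ and $\sum_t\delta_t=\infty$. There are a control $\sigma$ and a sequence $\{x_t\}$ in the unit ball such that $x_0=0$, $\|x_{t+1}-T_{\sigma(t)}x_t\|\le\delta_t$ for all $t$, and $\rho(x_t)\ge1/2000$ for infinitely many $t$.*

*Proof.* Let $e_0,e_1,\dots$ be the standard basis. Define $R_je_{j+1}=e_j$ and $R_je_j=-e_{j+1}$, with $R_j=0$ on the other basis vectors. Put
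$$\tau_j=\frac\pi6\,2^{-10-j},\qquad B_0=\sum_{j\text{ even}}\tau_jR_j,\qquad B_1=\sum_{j\text{ odd}}\tau_jR_j,$$
$$Z_1=2B_0-B_1,\qquad Z_2=2B_1-B_0,\qquad T_i=(I-Z_i)^{-1}.$$
The $Z_i$ are skew-adjoint, so the $T_i$ are firmly nonexpansive.

We use concatenations of the words $(1,1,2)$ and $(1,2,2)$, all of which have window $3$. The sums of the $Z_i$ along these two words are $3B_0$ and $3B_1$.

Let $x$ be a unit vector in the span of $e_j$ and $e_{j+1}$. Then $\|Z_ix\|\le6\tau_j$ and $\|Z_kZ_ix\|\le72\tau_j^2$. Let $W$ be the product given by the first word if $j$ is even, and by the second if $j$ is odd. Lemma 3.3 gives
$$\|Wx-e^{3\tau_jR_j}x\|\le(6\cdot72+9/2)\tau_j^2\le437\tau_j^2.$$
The rotation $e^{3\tau_jR_j}$, applied $2^{10+j}$ times, maps $e_{j+1}$ to $e_j$. Hence the same power of $W$ maps $e_{j+1}$ to within $229\tau_j$ of $e_j$. Doing this for $j=J-1,\dots,0$ moves $e_J$ to within $458\tau_0<0.24$ of $e_0$.

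We have $\|Z_1e_0\|=2\tau_0$ and $\|Z_1\|\le3\tau_0$. So whenever $\|x-e_0\|\le1/4$,
$$\rho(x)\ge\frac{\|Z_1x\|}{1+\|Z_1\|}\ge\frac{5\tau_0/4}{1+3\tau_0}>\frac1{2000}.$$
Since $J$ is arbitrary, the first assertion follows.

For the second, suppose that $x_s=0$, where $s$ is a multiple of $3$. Choose a multiple $s'>s$ of $3$ and numbers $a_t\in[0,\delta_t]$ with $\sum_{s\le t<s'}a_t=1$. Choose $J$ with $6(s'-s)\tau_J\le0.01$. Repeating the first word, put
$$x_{t+1}=T_{\sigma(t)}x_t+a_te_J,\qquad s\le t<s'.$$
These points lie in the unit ball, and $\|x_{s'}-e_J\|\le0.01$. The exact steps described above now bring the orbit within $1/4$ of $e_0$.

The remaining error bounds still have infinite sum. We can therefore return to $0$ as in the proof of Theorem 6.2, and repeat the construction. Theorem 7.1 is proved. □
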